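\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{innerthm}{Theorem}
\newenvironment{restated}[1]{\renewcommand\theinnerthm{#1}\innerthm}{\endinnerthm}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\up}{\mathrm{up}}

\title{\textbf{Least Probability of Quota Violations in Population Monotone Apportionment to Three States with Nonzero Allocations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For three states, Webster's method satisfies quota and avoids the population paradox. Wunder and Cutrone computed how often the classical divisor methods violate quota once each of the three states is guaranteed a seat. This paper asks how much of that probability is unavoidable. The house size $M$ is fixed, population monotonicity is required only at that house size, and the population shares are uniform on the simplex.

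The guarantee alone forces a violation with probability $3/M^2$. Every divisor method with the guarantee and the usual normalization $s\le\delta(s)\le s+1$ violates quota with probability at least of order $1/M$. We prove that the least probability over all population monotone methods with the guarantee lies strictly between these orders: as $M\to\infty$, it is
\[
\frac{1+o(1)}{M(\ln M)^2}.
\]
An explicit method attains this value. For every method that attains it, almost all violations occur where all three quotas are large, so that no state needs the guarantee. We also show that a population monotone method can avoid all unforced violations if and only if $M\le 6$.
\end{abstract}

\section{Introduction and Foundations}

\subsection{Background on Apportionment}
Three states with populations $p_1,p_2,p_3>0$ share $M\ge3$ seats. Their \emph{standard quotas} $q_i=Mp_i/(p_1+p_2+p_3)$ form a point of the triangle
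\[
\Sigma_M=\{q\in\mathbb{R}_{>0}^3: q_1+q_2+q_3=M\}.
\]
An apportionment $a=(a_1,a_2,a_3)$ has a \emph{lower quota violation} at state $i$ if $a_i<\lfloor q_i\rfloor$, that is, if $q_i\ge a_i+1$. It has an \emph{upper quota violation} there if $a_i>\lceil q_i\rceil$, that is, if $q_i\le a_i-1$.

Following Balinski and Young \cite{BY}, we take a \emph{divisor function} to be a strictly increasing $\delta$ with $s\le\delta(s)\le s+1$ for $s=0,1,2,\dots$. Its \emph{divisor method} selects an apportionment of the $M$ seats such that, for some $\mu>0$,
\begin{equation}\label{eq:divisor}
\delta(a_i-1)\le\mu q_i\le\delta(a_i)\qquad(i=1,2,3),
\end{equation}
where $\delta(-1)=0$. The methods of Adams, Dean, Huntington--Hill, Webster and Jefferson are of this kind. If $\delta(0)=0$, every state receives a seat. The \emph{modified} Webster and Jefferson methods are obtained by resetting $\delta(0)$ to $0$.

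\subsection{Nonzero Allocations and Population Monotonicity}
Let $\cA_M=\{a\in\mathbb{Z}_{\ge1}^3:a_1+a_2+a_3=M\}$.

\begin{definition}\label{def:method}
A \emph{method with nonzero allocations} on $M$ seats is a measurable map $A:\Sigma_M\to\cA_M$. It is \emph{population monotone} if there are no $q,q'\in\Sigma_M$ and states $i,j$ with
\[
\frac{q_i'}{q_j'}>\frac{q_i}{q_j},\qquad A_i(q')<A_i(q),\qquad A_j(q')>A_j(q).
\]
\end{definition}

In words, a state never loses a seat to a state that grew more slowly. Only problems with the same house size are compared, as is appropriate for a legislature of fixed size.

Without the guarantee, three states escape the Balinski--Young impossibility theorem, because Webster's method then satisfies quota. Wunder and Cutrone \cite{WC} found exact probabilities for the violations that the guarantee causes in the five classical methods. Some of these violations are \emph{forced}, meaning that no member of $\cA_M$ satisfies quota. The others might be the price of population monotonicity, or they might only be the price of using a divisor method. This leads to the question studied here.

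\begin{quote}
If each of three states is guaranteed a seat, how rarely can a population monotone method violate quota?
\end{quote}

\begin{definition}
Let $P(A)$ be the probability that $A(q)$ violates quota when $q$ is uniform on $\Sigma_M$. Let $\pi_M$ be the infimum of $P(A)$ over all population monotone methods with nonzero allocations on $M$ seats.
\end{definition}

This is the model of independent exponential populations used in the appendix of \cite{WC}.

\section{Main Results}
All results concern three states. Forced violations have probability $3/M^2$ (Lemma \ref{lem:forced}). The first result determines when they can be the only ones.

\begin{restated}{\ref{thm:six}}
A population monotone method with nonzero allocations on $M\ge3$ seats, all of whose quota violations are forced, exists if and only if $M\le6$.
\end{restated}

\begin{restated}{\ref{thm:divisor}}
If $M\ge100$, every divisor method $A$ with $\delta(0)=0$ and $s\le\delta(s)\le s+1$ has $P(A)\ge 1/(2000M)$. The function $\delta$ may depend on $M$.
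\end{restated}

The main theorem shows that these divisor methods miss the optimum by an unbounded factor.

\begin{restated}{\ref{thm:main}}
\textup{(Least Probability of a Quota Violation)} As $M\to\infty$,
\[
\pi_M=\frac{1+o(1)}{M(\ln M)^2}.
\]
This value is attained by the methods $A^*$ of Definition \ref{def:star}.
\end{restated}

The lower bound assumes no symmetry between the states. For large $M$, the method $A^*$ is symmetric apart from ties, and it returns $q$ whenever $q$ is integral. The same method gives the corresponding optimum for every continuous density on the closed simplex (Corollary \ref{cor:density}). Its violation probability also tends to $0$ under the asymptotic uniform distribution of \cite{WC} (Corollary \ref{cor:AU}).

\begin{restated}{\ref{thm:where}}
\textup{(Location of the Violations)} For each $M$, let $A^{(M)}$ be a population monotone method with nonzero allocations on $M$ seats.
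\begin{enumerate}
\item If $P(A^{(M)})\sim\pi_M$, then, given that a violation occurs, the probability that all three quotas exceed $\frac12\sqrt{\ln M}$ tends to $1$.
\item If each $A^{(M)}$ satisfies quota whenever all quotas are at least $1$, then $P(A^{(M)})/\pi_M\to\infty$.
\end{enumerate}
\end{restated}

\section{Assumptions and Background Information}
Areas in $\Sigma_M$ are measured in any two of the three coordinates, so $\Sigma_M$ has area $M^2/2$. We write $x^+=\max(x,0)$, $x^-=\max(-x,0)$, and $e_1,e_2,e_3$ for the unit vectors. From Section \ref{sec:lower} on, $M$ is sufficiently large. Throughout,
\[
L=\ln M,\qquad T=M/L,\qquad K=\lceil\sqrt L\,\rceil .
\]

The following two known facts set the context.

\begin{theorem}[\cite{BYW,BY}]
For three states, Webster's method, with $\delta(s)=s+\frac12$ for all $s\ge0$, satisfies quota.
\end{theorem}

\begin{lemma}[\cite{BY}]\label{lem:divmono}
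Divisor methods are population monotone, however ties are broken.
\end{lemma}

Indeed, if $a_i'<a_i$ and $a_j'>a_j$, then \eqref{eq:divisor} gives $\mu'q_i'\le\mu q_i$ and $\mu'q_j'\ge\mu q_j$.

\begin{lemma}\label{lem:forced}
A violation is forced at $q$ if and only if $\max_i q_i\ge M-1$. This event has probability $3/M^2$.
\end{lemma}

\begin{proof}
Some member of $\cA_M$ satisfies quota exactly when $\sum_i\max(1,\lfloor q_i\rfloor)\le M$. This holds if no quota is below $1$. It holds if exactly one is, since the other two floors then sum to at most $M-1$. If two are, it holds exactly when the third is below $M-1$. The forced set thus consists of three triangles of area $\frac12$.
\end{proof}

\begin{lemma}\label{lem:count}
For fixed $z>0$, the number of pairs of positive integers with $kl\le zT$ is $(z+o(1))M$. The same holds under the restriction $k,l\ge K$. The number is $O(zM)$ uniformly for $0<z\le2$.
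\end{lemma}

\begin{proof}
There are at most $X(1+(\ln X)^+)$ pairs with $kl\le X$. The number with $kl\le zT$ and $k,l\ge K$ is
\[
\sum_{K\le k\le zT/K}\bigl(zT/k+O(K)\bigr)=zT\ln(zT/K^2)+O(T).
\]
Finally, $T\ln T\sim M$.
\end{proof}

One function governs both the lower bound and the construction:
\begin{equation}\label{eq:G}
G(z)=\begin{cases}\ln z+2-2z,&0<z\le1,\\ 0,&z\ge1,\end{cases}
\qquad\int_0^1G=0,\qquad\int_0^1G^2=2-3+\frac43=\frac13 .
\end{equation}
On $(0,1]$ it is strictly concave, with its maximum at $\frac12$. It therefore has exactly one zero $z_0$ in $(0,1)$, and it is negative on $(0,z_0)$ and positive on $(z_0,1)$.

\section{Unforced Violations}

\subsection{An Impossibility Theorem for Three States}

\begin{theorem}\label{thm:six}
A population monotone method with nonzero allocations on $M\ge3$ seats, all of whose quota violations are forced, exists if and only if $M\le6$.
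\end{theorem}

\begin{proof}
Suppose that $M\ge7$ and that $A$ is such a method. Since $\frac{3/2}{M-3}<\frac{2}{M-2}$, there are $r\in(\frac32,2)$ and $t\in(1,2)$ with $\frac r{M-2r}<\frac t{M-t}$. At $q=(r,r,M-2r)$ no violation is forced, so $A_3(q)\le M-3$. One of the other states, say state 1, therefore has at least two seats. Take $q'=(t,u,M-t-u)$ with $0<u<2-t$. No violation is forced at $q'$, and $q_3'>M-2$, so $A(q')=(1,1,M-2)$. From $q$ to $q'$, state 1 loses a seat and state 3 gains one, although $q_1/q_3$ increases. This is a contradiction.

For $M\le6$, use the modified Jefferson method. It satisfies $q_i/(a_i+1)\le q_j/a_j$ whenever $a_j\ge2$. If state $i$ has a lower quota violation, it follows that $a_j\le\max(1,\lfloor q_j\rfloor)$ for every $j$, strictly for $j=i$. That violation is therefore forced.

If state $j$ has an upper quota violation, then $a_j\ge2$, and summing gives
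\[
M\le\frac{q_j}{a_j}(M+2)\le\Bigl(1-\frac1{a_j}\Bigr)(M+2).
\]
Hence $(M+2)/2\le a_j\le M-2$. For $M\le6$ this requires $M=6$ and equality throughout, so $q$ is a permutation of $(\frac32,\frac32,3)$. There the method has a tie, which may be resolved as $(2,1,3)$, within quota. Lemma \ref{lem:divmono} completes the proof.
\end{proof}

\subsection{A Bound for Divisor Methods}

\begin{theorem}\label{thm:divisor}
If $M\ge100$, every divisor method $A$ with $\delta(0)=0$ and $s\le\delta(s)\le s+1$ has $P(A)\ge 1/(2000M)$. The function $\delta$ may depend on $M$.
\end{theorem}

\begin{proof}
Suppose that $q_1,q_2\le M/100$ and that $a=A(q)$ satisfies quota. By \eqref{eq:divisor}, $|\mu q_3-a_3|\le1$, so $|\mu-1|<2/q_3$. Hence $|\mu q_i-q_i|<\frac1{20}$ for $i=1,2$. Now fix an integer $k$ with $1\le k\le M/100$.

\textbf{Case 1: $\delta(k-1)\le k-\frac14$.} Consider the triangle $q_1>k-\frac15$, $q_2>0$, $q_1+q_2<k$. If quota held at one of its points, we would have $a_1\ge k$ and $a_2\ge1$. Then $a_3<q_3-1$, a contradiction.

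\textbf{Case 2: $\delta(k-1)>k-\frac14$.} Consider the triangle $q_1,q_2<k-\frac3{10}$, $q_1+q_2>2k-1$. If quota held at one of its points, we would have $a_1,a_2\le k-1$. Then $a_3>q_3+1$, a contradiction.

In both cases the strip $k-1<q_1<k$ contains a triangle of violations with area at least $\frac1{50}$. Summing over $k$ and over the three corners of $\Sigma_M$ gives
\[
P(A)\ge\frac{6\lfloor M/100\rfloor}{50M^2}\ge\frac1{2000M}.\qedhere
\]
\end{proof}

\section{A Lower Bound for Population Monotone Methods}\label{sec:lower}
We first describe the argument informally. Near the corner where state 3 is large, suppose that state 1 gains its $k$th seat at about quota $k-\alpha_k$, and state 2 its $l$th seat at about quota $l-\beta_l$. State 3 stays within quota only if $\alpha_k+\beta_l$ is close to $1$, while the guarantee says that $\alpha_1=\beta_1=1$. A mismatch $h$ costs a triangle of area $h^2/2$. It turns out to be cheapest to spread the conflict over the roughly $M$ pairs with $kl\le T$, each with a mismatch of order $1/L$.

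\subsection{Corner Coordinates and Thresholds}
Parametrize $\Sigma_M$ by the two-state quotas
\[
x=\frac{Mq_1}{q_1+q_3},\qquad y=\frac{Mq_2}{q_2+q_3},\qquad (x,y)\in(0,M)^2 .
\]
Then $q_1/q_3=x/(M-x)$ and $q_2/q_3=y/(M-y)$, which gives
\[
q_1=x-\frac{xy(M-x)}{M^2-xy},\qquad q_2=y-\frac{xy(M-y)}{M^2-xy}.
\]
Put $Q=q_1+q_2$. State 3 violates quota whenever $|A_1+A_2-Q|\ge1$. We have
\begin{equation}\label{eq:Qder}
\frac{\partial Q}{\partial x}=\Bigl(\frac{M^2-My}{M^2-xy}\Bigr)^2\in(0,1],\qquad\text{and likewise}\qquad\frac{\partial Q}{\partial y}\in(0,1].
\end{equation}
On the \emph{corner box} $B=(0,3T)^2$,
\begin{equation}\label{eq:approx}
x-q_1=\frac{xy}M\bigl(1+O(1/L)\bigr),\qquad y-q_2=\frac{xy}M\bigl(1+O(1/L)\bigr),
\end{equation}
and the Jacobian of $(x,y)\mapsto(q_1,q_2)$ is $1+O(1/L)$. So for asymptotic purposes we may measure areas in $B$ in the coordinates $(x,y)$. The three corner boxes of $\Sigma_M$ are disjoint.

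Call $(x,y)$ \emph{inner} if $xy<z_0T$ and \emph{outer} if $xy>z_0T$. The next lemma is the only use of population monotonicity in this section.

\begin{lemma}[Thresholds]\label{lem:thresholds}
Let $A$ be population monotone. There are numbers $x_k$ and $y_l$, for $k,l\ge1$, with the following properties.
\begin{enumerate}
\item At inner points, $x>x_k$ implies $A_1\ge k$, and $y>y_l$ implies $A_2\ge l$.
\item At outer points, $x<x_k$ implies $A_1\le k-1$, and $y<y_l$ implies $A_2\le l-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x_k$ be the infimum of $x'$ over the outer points $(x',y')$ with $A_1\ge k$, or $M$ if there are none. Define $y_l$ symmetrically. Then (2) holds by definition.

If $(x,y)$ is inner and $x>x_k$, there is such an outer point with $x'<x$, and necessarily $y'>y$. Passing from $(x',y')$ to $(x,y)$ strictly increases both $q_1/q_3$ and $q_1/q_2$. State 1 cannot lose a seat, because another state would have to gain one. This proves (1).
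\end{proof}

\subsection{The Area of Violations in a Corner}

\begin{prop}\label{prop:corner}
Let $M\to\infty$ along any sequence, and for each $M$ let $A$ be a population monotone method with nonzero allocations. Let $V$ be the area of its violations in $B$, and let $V'$ be the area of those that also have $x,y>K-3$. If $V=O(M/L^2)$, then
\[
V'\ge(1-o(1))\frac{M}{6L^2}.
\]
In particular, $V\ge(1-o(1))M/(6L^2)$ holds without any hypothesis on $V$.
\end{prop}

\begin{proof}
Fix a smooth function $g$ with compact support in $(0,1)\setminus\{z_0\}$ such that
\begin{equation}\label{eq:test}
g\ge0\text{ on }(0,z_0),\qquad g\le0\text{ on }(z_0,1),\qquad\int_0^1g=0.
\end{equation}
Implied constants may depend on $g$. The indices $k,l$ range over the integers in $[K,T/K]$. Put
\[
\lambda_{kl}=\frac{g(kl/T)}{L},
\]
and call the pair $(k,l)$ \emph{active} if $\lambda_{kl}\ne0$. Active pairs have $kl\le T$, so there are $O(M)$ of them.

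Call $x_k$ \emph{regular} if $|x_k-k|\le2$. Put $\alpha_k=k-x_k$ in that case, and $\alpha_k=0$ otherwise. Define $\beta_l$ from $y_l$ in the same way. We estimate
\[
S=\sum_{k,l}\lambda_{kl}\gamma_{kl},\qquad\text{where}\quad\gamma_{kl}=\alpha_k+\beta_l-1+\frac{2kl}M,
\]
from above and from below. Note that $\gamma_{kl}=O(1)$ for active pairs.

\medskip
\textbf{Step 1: Few thresholds are irregular.} If $x_k<k-2$, the rectangle $(k-2,k-1)\times(0,z_0T/k)$ is inner, and on it $A_1\ge k$ and $q_1<k-1$. If $x_k>k+2$, the rectangle $(k+1,k+2)\times(T/k,2T/k)$ is outer, and on it $A_1\le k-1$ and, by \eqref{eq:approx}, $q_1>k$.

These rectangles consist of violations, and no point lies in more than two of them. The sum of $T/k$ over the irregular $x_k$ is therefore $O(V)$. The same holds for the $y_l$. Hence only $O(V)$ active pairs involve an irregular threshold.

\medskip
\textbf{Step 2: An upper bound for $S$.} For an active pair, let $R_{kl}=(k-3,k+3)\times(l-3,l+3)$. On this square $xy=kl(1+O(1/K))$. Since $g$ vanishes near $z_0$, the square is inner if $\lambda_{kl}>0$ and outer if $\lambda_{kl}<0$.

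Call an active pair \emph{good} if $x_k$ and $y_l$ are regular and the violations in $R_{kl}$ have area less than $\frac1{32}$. A point lies in at most 36 squares. With Step 1, this shows that all but $O(V)$ active pairs are good. The exceptions contribute $O(V/L)=o(M/L^2)$ to $S$.

For a good pair, let $\chi\in\{1,-1\}$ be the sign of $\lambda_{kl}$, and put
\[
h_{kl}=\chi\bigl(k+l-1-Q(x_k,y_l)\bigr).
\]
By \eqref{eq:approx} and $kl/M\le1/L$, we have $h_{kl}=\chi\gamma_{kl}+o(1/L)$ uniformly. Consider the triangle
\[
\Delta_{kl}=\bigl\{(x_k+\chi u,\;y_l+\chi v):u,v>0,\ u+v<\min(h_{kl},1)\bigr\}\subset R_{kl},
\]
which is empty if $h_{kl}\le0$. Lemma \ref{lem:thresholds} and \eqref{eq:Qder} give the following on $\Delta_{kl}$:
\begin{itemize}
\item if $\chi=1$, then $A_1+A_2\ge k+l$ and $Q<k+l-1$;
\item if $\chi=-1$, then $A_1+A_2\le k+l-2$ and $Q>k+l-1$.
\end{itemize}
So $\Delta_{kl}$ consists of violations. Since the pair is good, $h_{kl}<\frac14$.

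The triangles of distinct good pairs are disjoint. To see this, suppose that $(x,y)\in\Delta_{kl}\cap\Delta_{k'l'}$. The two signs agree, as no point is both inner and outer. Let
\[
\Delta=\{(x+\chi u,\;y+\chi v):u,v>0,\ u+v<\tfrac12\}\subset R_{kl}.
\]
If $\chi=1$, put $m=\min(k+l,k'+l')$. On $\Delta$ we have
\[
A_1+A_2\ge\max(k,k')+\max(l,l')\ge m+1,\qquad Q<m-\tfrac12 .
\]
If $\chi=-1$, put $m=\max(k+l,k'+l')$. In the same way $A_1+A_2\le m-3$ and $Q>m-\frac32$ on $\Delta$. In either case $R_{kl}$ contains violations of area $\frac18$, which is impossible for a good pair.

It follows that $\frac12\sum_{\text{good}}(h_{kl}^+)^2\le V'$. Using $|\lambda|h\le\frac12\lambda^2+\frac12(h^+)^2$ and Lemma \ref{lem:count}, we obtain
\begin{equation}\label{eq:Supper}
S\le V'+\frac12\sum_{k,l}\lambda_{kl}^2+o\Bigl(\frac M{L^2}\Bigr)=V'+\frac M{L^2}\Bigl(\frac12\int_0^1g^2+o(1)\Bigr).
\end{equation}

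\medskip
\textbf{Step 3: The guaranteed seat.} Suppose that $\alpha_k>0$, and consider the triangle $x>x_k$, $y>0$, $x+y<k$. It is inner, because $xy\le2k\le2T/K$ there. On it $A_1\ge k$ and $Q<k$, and the guarantee gives $A_2\ge1$. So it consists of violations. Its area is $\alpha_k^2/2$, and it lies in the strip $k-2<x<k$. Therefore $\sum_k(\alpha_k^+)^2\le4V$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:alpha}
\sum_k\alpha_k^+\le\sqrt{4VT/K}=O\bigl(T/\sqrt{KL}\bigr).
\end{equation}
The same bound holds for $\sum_l\beta_l^+$.

\medskip
\textbf{Step 4: A lower bound for $S$.} Let $H(z)=\int_0^zg$. By \eqref{eq:test}, $H$ has compact support in $(0,1)$, and $0\le H(z)=O(z)$. Comparing a sum with an integral gives
\[
r_k:=\sum_l\lambda_{kl}=-\frac{T}{Lk}\,H\Bigl(\frac{Kk}T\Bigr)+O\Bigl(\frac1L\Bigr).
\]
The main term is nonpositive and is $O(K/L)$. Since $T/L=M/L^2$, the bound \eqref{eq:alpha} gives
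\[
\sum_kr_k\alpha_k\ge-O\Bigl(\frac KL\Bigr)\sum_k\alpha_k^+-O\Bigl(\frac T{KL}\Bigr)\ge-o\Bigl(\frac M{L^2}\Bigr).
\]
The terms of $S$ that contain $\beta_l$ satisfy the same bound. A Riemann sum and an integration by parts give
\[
-\sum_{k,l}\lambda_{kl}=-\sum_kr_k=\frac M{L^2}\Bigl(\int_0^1\frac{H(z)}z\,dz+o(1)\Bigr)=\frac M{L^2}\Bigl(-\int_0^1g(z)\ln z\,dz+o(1)\Bigr).
\]
By Lemma \ref{lem:count},
\[
\sum_{k,l}\lambda_{kl}\frac{2kl}M=\frac M{L^2}\Bigl(\int_0^12z\,g(z)\,dz+o(1)\Bigr).
\]
Adding these estimates and using $\int g=0$, we find
\begin{equation}\label{eq:Slower}
S\ge\frac M{L^2}\Bigl(-\int_0^1gG-o(1)\Bigr).
\end{equation}

\medskip
\textbf{Step 5: Choice of $g$.} By \eqref{eq:Supper} and \eqref{eq:Slower},
\[
\liminf\frac{L^2V'}M\ge-\int_0^1gG-\frac12\int_0^1g^2=\frac16-\frac12\int_0^1(g+G)^2 .
\]
The function $-G$ satisfies \eqref{eq:test}, and it is an $L^2$ limit of admissible functions $g$. Indeed, approximate its positive and negative parts separately, and rescale one of them to make the integral zero. This proves the first claim. The second follows by applying the first along any subsequence on which $V\le M/L^2$.
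\end{proof}

\section{An Asymptotically Optimal Method}\label{sec:upper}
A divisor method maximizes $\sum_ia_i\ln q_i-F(a)$, where $F$ is a sum of one convex term for each state; see \cite{GP}. We add one further term, which depends on the product $a_1a_2a_3$.

\subsection{Defining the Method}
Put
\[
\varepsilon=L^{-3/4},\qquad\kappa=L^{-2/3},\qquad\Lambda=\frac L{1-2\varepsilon}.
\]
These choices ensure that $(\ln L)/L=o(\varepsilon)$, $\varepsilon=o(\kappa)$ and $\kappa\varepsilon^2=o(L^{-2})$.

Let $\zeta$ equal $0$ outside $(\kappa,1-\kappa)$, equal $1$ on $[2\kappa,1-2\kappa]$, and interpolate linearly on the two remaining intervals. Define
\[
\eta(w)=\zeta(w)\Bigl(\varepsilon-\frac1{2\Lambda}\ln\frac w{1-w}\Bigr),
\]
with $\eta=0$ where $\zeta=0$. On $[\kappa,1-\kappa]$ the bracket is $(1+o(1))\varepsilon$. Hence
\begin{equation}\label{eq:eta}
0\le\eta(w)\le2\varepsilon\min(1,w/\kappa),\qquad\eta\text{ has Lipschitz constant }O(\varepsilon/\kappa)=o(1).
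\end{equation}
The purpose of $\eta$ is to imitate Jefferson's method between two large states when the third state has one seat.

For real $a\in[1,M]^3$, put
\[
w_i=\frac{a_i}M,\qquad z(a)=\frac{\Lambda a_1a_2a_3}{M^2},\qquad\sigma(z)=\frac{\ln(\Lambda M)-\ln z+G(z)}\Lambda,
\]
and
\[
F(a)=\sum_{i=1}^3\Bigl(\ln\Gamma(a_i)+\frac{(\ln w_i)^2}{2\Lambda}+\int_0^{w_i}\frac{\eta(w)}w\,dw\Bigr)+\int_1^{z(a)}\frac{1+\sigma(z)}{2z}\,dz .
\]

\begin{definition}\label{def:star}
The apportionment $A^*(q)$ is the $a\in\cA_M$ that maximizes $\sum_ia_i\ln q_i-F(a)$. Ties are broken by a fixed order on $\cA_M$.
\end{definition}

Since $F$ is symmetric, $A^*$ treats the states symmetrically apart from ties.

Write $s_i=\ln(1/w_i)/\Lambda$, $\eta_i=\eta(w_i)$ and $\gamma=G(z(a))/\Lambda$. Then $\sigma=\sigma(z(a))=s_1+s_2+s_3+\gamma$. With $\psi=\Gamma'/\Gamma$,
\begin{equation}\label{eq:c}
\partial_iF=\psi(a_i)+\frac{c_i}{a_i},\qquad\text{where}\quad c_i=\frac{1+\sigma}2-s_i+\eta_i .
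\end{equation}
Thus, near $a$, state $i$ is treated roughly as if its divisor function were $\delta(s)=s+c_i$.

\begin{lemma}\label{lem:c}
The following hold on $[1,M]^3$.
\begin{enumerate}
\item We have $\varepsilon\le\frac{1-s_i}2\le c_i-\eta_i\le1-\frac\varepsilon2-s_i$. In particular $c_i\le1+2\varepsilon$, and $c_i\le3\varepsilon$ if $a_i\le L^3+1$.
\item Away from the breakpoints of $G$ and $\zeta$,
\[
a_j\,\partial_jc_i=-\theta+\mathbf 1_{i=j}\bigl(1/\Lambda+w_i\eta'(w_i)\bigr),
\]
where $\theta=\theta(a)$ satisfies $0\le\theta\le\min(1,z(a))/\Lambda$.
\item Suppose that $a_1+a_2+a_3=M$, that $\{i,j,k\}=\{1,2,3\}$, and that $\kappa<w_i<1-\kappa$. Then
\[
c_i\le1+\frac1{2\Lambda}\ln\Bigl(\frac1{a_j}+\frac1{a_k}\Bigr)\le1+\frac1{M-a_i}.
\]
The first inequality is an equality if $2\kappa\le w_i\le1-2\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We have $0\le s_i\le L/\Lambda=1-2\varepsilon$. If $z\ge1$, then $\sigma=s_1+s_2+s_3\le(L+\ln\Lambda)/\Lambda$. If $z\le1$, then $\sigma=(L+\ln\Lambda+2-2z)/\Lambda$. In both cases $s_i\le\sigma\le1-\varepsilon$, which gives the chain of inequalities. If $a_i\le L^3+1$, then $\eta_i=0$ and $1-s_i=2\varepsilon+(\ln a_i)/\Lambda\le3\varepsilon$.

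(2) Differentiate \eqref{eq:c}. The quantity $\theta=-z\sigma'(z)/2$ equals $z/\Lambda$ for $z<1$ and $1/(2\Lambda)$ for $z>1$.

(3) Since $a_ja_k\ge(M-a_i)/2$, we have $z(a)\ge\Lambda w_i(1-w_i)/2>1$, and so $\gamma=0$. Replacing $\zeta$ by $1$ in $\eta_i$ gives
\[
c_i\le\frac12+\frac1{2\Lambda}\ln\frac{w_i}{w_jw_k}+\varepsilon-\frac1{2\Lambda}\ln\frac{w_i}{w_j+w_k}=1+\frac1{2\Lambda}\ln\Bigl(\frac1{a_j}+\frac1{a_k}\Bigr).
\]
The last logarithm is at most $1/\max(a_j,a_k)\le2/(M-a_i)$.
\end{proof}

\subsection{Population Monotonicity}
The next lemma establishes the exchange inequality that defines M-convex functions \cite{Murota}. We derive it from a continuous form of the rhombus inequalities that define hives \cite{KT}.

\begin{lemma}[Exchange Inequality]\label{lem:exchange}
Let $a,a'\in\cA_M$ with $a_i'<a_i$ and $a_j'>a_j$, and put $u=e_j-e_i$. Then
\[
F(a+u)-F(a)\le F(a')-F(a'-u).
\]
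Consequently $A^*$ is population monotone.
\end{lemma}

\begin{proof}
Work on the real triangle $a_1,a_2,a_3\ge1$, $a_1+a_2+a_3=M$. There $F$ has a Lipschitz gradient and is smooth off finitely many curves. Let $\mathcal H$ be its Hessian form, and put $D_3=\mathcal H(e_1-e_3,e_2-e_3)$. Define $D_1$ and $D_2$ symmetrically. By \eqref{eq:c} and Lemma \ref{lem:c}(2),
\[
D_3=\psi'(a_3)+\frac{1/\Lambda+w_3\eta'(w_3)-c_3}{a_3^2}-\theta\Bigl(\frac1{a_1}-\frac1{a_3}\Bigr)\Bigl(\frac1{a_2}-\frac1{a_3}\Bigr).
\]
We use the standard bound $\psi'(x)\ge\frac1x+\frac1{2x^2}$, together with \eqref{eq:eta}, $c_3\le1+2\varepsilon$ and $\theta\le a_1a_2a_3/M^2$. They give
\[
a_3D_3\ge1-\frac{0.6}{a_3}-\bigl((w_3-w_1)(w_3-w_2)\bigr)^+ .
\]
If $a_3$ is the middle coordinate, the last term vanishes. If $a_3$ is the smallest, that term is at most $w_1w_2\le\frac14$. If $a_3$ is the largest, that term is at most $w_3\le1-2/M$, while $0.6/a_3\le1.8/M$. In every case $D_3>0$, and by symmetry $D_1,D_2>0$.

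For vectors $u,r$ whose coordinates sum to zero, $\mathcal H(u,r)=\sum_mD_mu_mr_m$. Indeed, the two sides agree on the three pairs that define the $D_m$, and these pairs determine a symmetric bilinear form on the plane.

Take $r=a'-u-a$, so that $r_i\le0\le r_j$. Then $\mathcal H(u,r)=D_jr_j-D_ir_i\ge0$ almost everywhere. The Lipschitz function $\partial_uF$ is therefore nondecreasing in the direction $r$. Integrating it over the segments from $a$ to $a+u$ and from $a+r$ to $a+r+u=a'$ proves the inequality.

Finally, let $a=A^*(q)$ and $a'=A^*(q')$ be as in the statement. Both $a+u$ and $a'-u$ belong to $\cA_M$, so optimality gives
\[
\ln(q_j/q_i)\le F(a+u)-F(a)\le F(a')-F(a'-u)\le\ln(q_j'/q_i').
\]
This is population monotonicity.
\end{proof}

\subsection{Covering the Violations by Triangles}
Fix $a\in\cA_M$, a state $i$, and one of the two types of violation. For $m=1,2,3$, define $n_m$ and $d_m$ as follows.
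\begin{center}
\begin{tabular}{llll}
\toprule
Type & $b$ & $n_m$ & $d_m$\\
\midrule
lower & $a+e_i$ & $b_m-1$ & $\exp\bigl(F(b)-F(b-e_m)\bigr)$, or $0$ if $n_m=0$\\
upper & $a-e_i$ & $b_m$ & $\exp\bigl(F(b+e_m)-F(b)\bigr)$\\
\bottomrule
\end{tabular}
\end{center}
An upper violation requires $a_i\ge2$, which we assume for that type. Write $d_m=n_m+t_m$.

If $n_m=0$, then $t_m=0$. Otherwise, integrating \eqref{eq:c} gives $d_m=n_m(1+1/n_m)^{\bar c_m}$, where $\bar c_m$ is a weighted mean of $c_m$ over the unit segment in the definition of $d_m$. So, for $n_m\ge1$,
\begin{equation}\label{eq:t}
t_m\ge\bar c_m\ln2\ge\frac\varepsilon2,\qquad t_m\le\bar c_m\ \text{ if }\bar c_m\le1,\qquad t_m=\bar c_m+O(\bar c_m/n_m).
\end{equation}
The points of that segment differ from $a$ only in coordinates $i$ and $m$, by at most $1$ in each. Lemma \ref{lem:c}(2) and \eqref{eq:eta} give $\bar c_m=c_m(a)+O\bigl(\frac1{La_m}+\frac1{La_i}+\frac1M\bigr)$. Since $c_m\ge\varepsilon\ge1/L$, we obtain
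\begin{equation}\label{eq:terr}
t_m=c_m(a)+O\Bigl(\frac{c_m(a)}{a_m}+\frac1{a_i}\Bigr).
\end{equation}
This also holds when $n_m=0$, because then $a_m=1$.

\begin{lemma}\label{lem:triangle}
Let $v=Md_i/(d_1+d_2+d_3)$. Define the \emph{height} $h$ to be $v-b_i$ for the lower type and $b_i-v$ for the upper type. Consider the set of $q$ at which $A^*(q)=a$ and state $i$ has a violation of the given type. It is empty if $h<0$. Otherwise it lies in a closed triangle of area $Mh^2/(2v)$, on which $q_i$ lies between $b_i$ and $v$.

Moreover, with $\{i,j,k\}=\{1,2,3\}$, the height is $h_\lo(t)+O(1/M)$ or $h_\up(t)+O(1/M)$ according to the type, where
\begin{align*}
h_\lo(t)&=-(1-w_i)(1-t_i)-w_i(t_j+t_k-1),\\
h_\up(t)&=-(1-w_i)\,t_i+w_i(t_j+t_k-1).
\end{align*}
\end{lemma}

\begin{proof}
For the lower type, compare $a=b-e_i$ with $b-e_m$. This gives $q_m\ge q_id_m/d_i$, which is trivially true if $d_m=0$. Summing gives $q_i\le v$, while the violation means $q_i\ge b_i$. For the upper type, compare $a=b+e_i$ with $b+e_m$. This gives $q_m\le q_id_m/d_i$, and hence $v\le q_i\le b_i$.

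In both cases the inequalities cut out a triangle whose section at level $q_i$ has length $M|q_i-v|/v$. This gives the area. The formulas for $h$ follow by substitution, since $\sum_md_m$ equals $M-2+\sum_mt_m$ for the lower type and $M-1+\sum_mt_m$ for the upper type.
\end{proof}

The same quantities show that $A^*$ is exact.

\begin{lemma}\label{lem:exact}
If $a\in\cA_M$, then $A^*(a)=a$.
\end{lemma}

\begin{proof}
Suppose that $a'=A^*(a)\ne a$, and choose $i,j,u$ as in Lemma \ref{lem:exchange}. In the notation of the upper type,
\[
F(a+u)-F(a)=\ln\frac{a_j+t_j}{a_i-1+t_i},\qquad t_j\ge\frac\varepsilon2 .
\]
If $a_i\le\kappa M$, then $t_i<1$ by Lemma \ref{lem:c}(1) and \eqref{eq:t}. Otherwise Lemma \ref{lem:c} and \eqref{eq:terr} give $t_i-1\le O(1/(\kappa M))$, which is less than $t_ja_i/a_j$. In both cases $F(a+u)-F(a)>\ln(a_j/a_i)$. But Lemma \ref{lem:exchange} and the optimality of $a'$ give $F(a+u)-F(a)\le\ln(a_j/a_i)$, a contradiction.
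\end{proof}

\subsection{The Total Area of Violations}

\begin{lemma}\label{lem:Gsum}
$\displaystyle\sum_{a\in\cA_M}G(z(a))^2=(1+o(1))M$.
\end{lemma}

\begin{proof}
If $z(a)\le1$ and $a_3$ is the largest coordinate, then $a_1a_2\le3T$. Any $a\in\cA_M$ with $a_1a_2\le3T$ has $a_3=M-O(T)$, and hence $z(a)=(1+o(1))a_1a_2/T$ uniformly. Apply Lemma \ref{lem:count} in each of the three corners. For fixed $z\in(0,1]$, the number of $a$ with $z(a)\le z$ is then $(3z+o(1))M$, and it is $O(zM)$ uniformly in $z$.

For fixed $\rho>0$, the terms with $z(a)>\rho$ therefore sum to $(3\int_\rho^1G^2+o(1))M$. A dyadic decomposition bounds the remaining terms by $O(M\rho\ln^2\rho)$ for small $\rho$. Let $\rho\to0$ and use \eqref{eq:G}.
\end{proof}

\begin{prop}\label{prop:upper}
The quota violations of $A^*$ have total area at most $(1+o(1))M/(2L^2)$.
\end{prop}

\begin{proof}
We sum the areas in Lemma \ref{lem:triangle} over $a$, $i$ and the two types.

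\medskip
\textbf{Step 1: Small states never violate quota.} Suppose that $a_i\le M^{2/3}$. Then $\eta_i$ vanishes on the segment that defines $t_i$. By Lemma \ref{lem:c}(1) and \eqref{eq:t}, $\frac\varepsilon2\le t_i\le1-\frac\varepsilon2$. Both heights are thus at most $-\frac\varepsilon2+O(M^{-1/3})$, which is negative.

From now on $a_i>M^{2/3}$. Since $v=a_i+O(1)$, the area of the triangle is $(1+o(1))(h^+)^2/(2w_i)$.

\medskip
\textbf{Step 2: The sides of the simplex.} Let $E$ be the set of $a\in\cA_M$ with one coordinate at most $L^3$ and the other two at least $3\kappa M$. Take $a\in E$. By symmetry assume that $a_1\le L^3$ and $i=2$. Put $\rho=(\ln a_1)/(2\Lambda)$, so that $0\le\rho=o(\varepsilon)$. By Lemma \ref{lem:c}(3) and \eqref{eq:terr},
\[
t_2=1-\rho+O(M^{-1/2}),\qquad t_3=1-\rho+O(M^{-1/2}).
\]
Also $\rho\le t_1\le3\varepsilon$. For the left inequality, note that $\rho=0$ if $a_1=1$, and that $t_1\ge\varepsilon/2$ otherwise. Hence
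\begin{align*}
h_\lo(t)&=-(1-w_2)\rho-w_2(t_1-\rho)+O(M^{-1/2})\le O(M^{-1/2}),\\
h_\up(t)&\le-\kappa+3\varepsilon+O(M^{-1/2}).
\end{align*}
So $h^+=O(M^{-1/2})$ for both types. Since $|E|=O(ML^3)$ and $w_i\ge\kappa$, the set $E$ contributes area $O(L^4)$.

\medskip
\textbf{Step 3: The main term.} Let $a\notin E$. We first evaluate $h_\lo$ and $h_\up$ at $c=c(a)$ in place of $t$. By \eqref{eq:c},
\[
c_j+c_k-1=s_i+\eta_j+\eta_k+\gamma .
\]
Since $a_i>M^{2/3}$, we have $s_i\le\frac13$ and so $c_i\ge\frac13$. From $w\ln(1/w)\le1-w$ and \eqref{eq:eta},
\[
0\le w_i(s_i+\eta_j+\eta_k)\le(1-w_i)\Bigl(\frac1\Lambda+\frac{2\varepsilon}\kappa\Bigr)\le(1-w_i)c_i .
\]
Furthermore $(1-w_i)(c_i-1)\le1/M$. This follows from Lemma \ref{lem:c}(1) if $\eta_i=0$, and from Lemma \ref{lem:c}(3) otherwise. Consequently
\[
h_\up(c)\le w_i\gamma,\qquad h_\lo(c)\le-w_i\gamma+1/M .
\]
Put $\omega(a)=\sum_mc_m/a_m$. By \eqref{eq:terr}, the true heights satisfy
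\begin{equation}\label{eq:height}
\frac{h^+}{\sqrt{w_i}}\le\sqrt{w_i}\,\gamma^\pm+O\Bigl(\frac1{a_i\sqrt{w_i}}+\omega(a)\Bigr),
\end{equation}
with $\gamma^+$ for the upper type and $\gamma^-$ for the lower type. For each $a$, the squares of the first term on the right sum to at most $\gamma^2$ over the three states and the two types. By Lemma \ref{lem:Gsum}, their total over all $a$ is at most $(1+o(1))M/L^2$.

\medskip
\textbf{Step 4: The error terms.} At most $M$ vectors $a$ have a prescribed value of $a_i$. Therefore
\[
\sum_{a:\,a_i>M^{2/3}}\frac1{a_i^2w_i}\le\sum_{n>M^{2/3}}\frac{M^2}{n^3}=O(M^{2/3}).
\]
For $n\le L^3$, at most $6\kappa M$ vectors outside $E$ have $a_m=n$, and for these $c_m\le3\varepsilon$. Therefore
\[
\sum_{a\notin E}\omega(a)^2=O\Bigl(\sum_{n\le L^3}\frac{\kappa M\varepsilon^2}{n^2}+\sum_{n>L^3}\frac M{n^2}\Bigr)=O\Bigl(\kappa\varepsilon^2M+\frac M{L^3}\Bigr).
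\]
Both sums are $o(M/L^2)$. Minkowski's inequality, applied to \eqref{eq:height}, now shows that the quantities $(h^+)^2/w_i$ with $a\notin E$ sum to at most $(1+o(1))M/L^2$. Together with Steps 1 and 2, this proves the proposition.
\end{proof}

\section{The Least Probability of a Quota Violation}

\subsection{The Uniform Distribution on the Simplex}

\begin{theorem}[Least Probability of a Quota Violation]\label{thm:main}
As $M\to\infty$,
\[
\pi_M=\frac{1+o(1)}{M(\ln M)^2}.
\]
This value is attained by the methods $A^*$ of Definition \ref{def:star}.
\end{theorem}

\begin{proof}
Apply Proposition \ref{prop:corner} in each of the three corners. Every sequence of population monotone methods with nonzero allocations then has violation area at least $(1-o(1))M/(2L^2)$. By Lemma \ref{lem:exchange} and Proposition \ref{prop:upper}, the methods $A^*$ form such a sequence, with area at most $(1+o(1))M/(2L^2)$. Divide by $M^2/2$.
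\end{proof}

\begin{theorem}[Location of the Violations]\label{thm:where}
For each $M$, let $A^{(M)}$ be a population monotone method with nonzero allocations on $M$ seats.
\begin{enumerate}
\item If $P(A^{(M)})\sim\pi_M$, then, given that a violation occurs, the probability that all three quotas exceed $\frac12\sqrt{\ln M}$ tends to $1$.
\item If each $A^{(M)}$ satisfies quota whenever all quotas are at least $1$, then $P(A^{(M)})/\pi_M\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:approx}, at the points of $B$ with $x,y>K-3$ all quotas exceed $\frac12\sqrt L$. Consider any subsequence on which $P(A^{(M)})=O(\pi_M)$. Proposition \ref{prop:corner} shows that, along it, the violations at which all quotas exceed $\frac12\sqrt L$ have probability at least $(1-o(1))\pi_M$. This proves (1). In (2) there are no such violations, so there is no such subsequence.
\end{proof}

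\subsection{Other Distributions}

\begin{corollary}\label{cor:density}
Let the shares $q/M$ have a fixed density $f$ with respect to the uniform distribution, with $f$ continuous on the closed simplex. The least probability of a quota violation among population monotone methods with nonzero allocations is then
\[
\frac{f(e_1)+f(e_2)+f(e_3)+o(1)}{3M(\ln M)^2},
\]
and the violation probability of $A^*$ has the same expression.
\end{corollary}

\begin{proof}
After division by $M$, the corner boxes shrink to the vertices. Proposition \ref{prop:corner} therefore gives the lower bound. For $A^*$, Propositions \ref{prop:corner} and \ref{prop:upper} together show that each corner box contains violations of area $(1+o(1))M/(6L^2)$, and that all other violations have area $o(M/L^2)$.
\end{proof}

In the \emph{asymptotic uniform distribution} of \cite{WC}, the populations $(1,p_2,p_3)$ are uniform on $1<p_2<p_3<R$, and $R\to\infty$ with $M$ fixed.

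\begin{corollary}\label{cor:AU}
In this model, the upper limit as $R\to\infty$ of the probability that $A^*$ violates quota is $O\bigl((\ln M)^{-2/3}\bigr)$.
\end{corollary}

\begin{proof}
As $R\to\infty$, $p_2\to\infty$ in probability and $p_2/p_3$ becomes uniform on $(0,1)$. So $q$ converges in distribution to $(0,M-q_3,q_3)$, where $q_3$ has density $M/q_3^2\le4/M$ on $(M/2,M)$.

Once $p_2$ is large enough in terms of $M$, we have $q_1<1$ and $A_1^*=1$. An upper violation at state 2 or 3 then entails a lower violation at the other. Every such violation thus lies in one of the finitely many closed triangles of lower type with $a_1=1$ and $i\in\{2,3\}$.

Each of these triangles meets the side $q_1=0$ in a set of length at most $h^+$. By Step 2 of Proposition \ref{prop:upper}, $h^+=O(M^{-1/2})$ for the at most $M$ such vectors $a$ in $E$. For the $O(\kappa M)$ others, $h^+=O(1)$. The portmanteau theorem bounds the upper limit by $O(M^{-1/2}+\kappa)$.
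\end{proof}

For comparison, the limits as $M\to\infty$ found in \cite{WC} are $2\ln2-1$ for Adams and $\ln2-\frac12$ for Dean, Huntington--Hill and modified Webster. Modified Jefferson has limit $0$ in this model. However, it agrees with Jefferson's method when all quotas are at least $1$, so its violation probability on the uniform simplex has a positive limit \cite[Section 7]{Janson}. Thus the violation probability of $A^*$ tends to $0$ in both models, which is true of none of the five classical methods.

\subsection{Summary of Notation}
\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Symbol} & \textbf{Description} & \textbf{Defined in}\\
\midrule
$L,\ T,\ K$ & $\ln M$, \ $M/L$, \ $\lceil\sqrt L\,\rceil$ & Section 3\\
$G,\ z_0$ & Optimal mismatch profile and its zero & Equation \eqref{eq:G}\\
$x_k,\ y_l$ & Seat thresholds in a corner & Lemma \ref{lem:thresholds}\\
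$\varepsilon,\ \kappa,\ \Lambda,\ F$ & Parameters and cost function of $A^*$ & Section 6.1\\
$c_i,\ t_i$ & Continuous and discrete rounding offsets & Equation \eqref{eq:c}, Section 6.3\\
$h$ & Height of a triangle covering violations & Lemma \ref{lem:triangle}\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}
For three states with a guaranteed seat and uniform shares, the least probability of a quota violation depends on the class of methods as follows.
\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{ll}
\toprule
Class of methods & Least probability\\
\midrule
All methods & $3/M^2$\\
Population monotone at house size $M$ & $(1+o(1))/(M\ln^2M)$\\
Divisor methods with $s\le\delta(s)\le s+1$ & at least $1/(2000M)$ for $M\ge100$\\
\bottomrule
\end{tabular}
\end{center}

The closest earlier work is that of Wunder and Cutrone \cite{WC}, from which the setting is taken. They evaluate given divisor methods, and they attribute a violation to the guarantee only at populations where the smallest state receives one seat. Theorem \ref{thm:where} shows that, once the method may be chosen, the effect of the guarantee reaches much further. Without the guarantee the least probability is zero. With it, an optimal method incurs almost all of its violations at populations where every state is entitled to many seats.

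Theorem \ref{thm:six} belongs with the impossibility theorems of Balinski and Young \cite{BY}, of G\"olz, Peters and Procaccia \cite{GPP}, and of Varshney \cite{Varshney}, all of which need at least four states. Varshney names fixed house sizes, positive minimums and frequencies of failure as directions for further work on that problem. That three states are special is also an observation of Balinski and Young, whose characterization of divisor methods at a fixed house size leaves out this case \cite{BY}. The exchange and rhombus inequalities used in Section \ref{sec:upper} are standard \cite{KT,Murota}; the contribution there is the choice of $F$ and the analysis of its violations. The uniform model has been used to study seat bias \cite{SPDD}, limiting probabilities of quota violations \cite{Janson}, and the Alabama paradox for three states \cite{McCune}.

The results have two limitations. First, $A^*$ is constructed separately for each $M$, and we make no claim that these methods are house monotone. It is open whether the order $1/(M\ln^2M)$ can be reached by a family that also avoids the Alabama paradox. Second, the construction is asymptotic, and its relative error terms decay only like small powers of $\ln M$. It is not claimed to improve on modified Webster at any realistic house size. Determining $\pi_M$ for moderate $M$ is a natural next problem.

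\end{document}
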